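\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\Inner}{\mathrm{Inner}}
\DeclareMathOperator{\dom}{dom}
\title{\bf Dimension-Free Linear Convergence of Variance Reduction\\ beyond the Statistical Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Qu, Li and Xu proved that under restricted strong convexity (RSC), SVRG converges linearly on regularized M-estimators until it reaches a statistical tolerance. Their bound and its later accelerated version depend on the Euclidean smoothness of one sample, which is of the order of the dimension $p$ for dense data. We give a restarted mirror variant of SVRG that reaches every accuracy $\epsilon$ under the same condition. For the $\ell_1$, group and nuclear norms, its condition number involves the sparsity and $\log p$ in place of $p$. The tolerance is replaced by an additive cost proportional to $t/\sqrt\epsilon$, where $t$ is the distance from the minimizer to a model subspace. We prove that this cost is necessary in general and that it vanishes in standard models. For the $r$-sparse Lasso with Gaussian data and $n\gtrsim r\log^3p$ samples, the method converges to the exact solution in $O(1+\log(1/\epsilon)/\log(n/(r\log^3p)))$ passes, whatever the largest eigenvalue of the covariance. A lower bound for all randomized algorithms shows that a rate of this form is optimal. For non-convex regularizers we also double the admissible amount of non-convexity.
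\end{abstract}

\section{Introduction}
This paper determines how fast variance reduced gradient methods can compute high-dimensional statistical estimators, and to what accuracy. The estimators solve
\begin{equation}\label{obj}
\min_{\theta\in\R^p}\ G(\theta)\triangleq F(\theta)+R(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),
\end{equation}
where $f_i$ is the loss on the $i$-th sample and $R$ collects the regularizer and the constraints. Typical cases are:
\begin{itemize}
\item Lasso, group Lasso, sparse logistic regression and low rank matrix regression, in which the regularizer is a multiple of a norm $\psi$;
\item regression with SCAD or MCP, and the corrected Lasso, in which $R$ is non-convex.
\end{itemize}

When $p>n$, none of these problems is strongly convex, but $F$ often satisfies {\em restricted strong convexity} (RSC). Under RSC, Qu, Li and Xu \cite{QLX} showed that SVRG \cite{JZ,XZ14} reaches accuracy $\epsilon$ with $O((n+L/\bar\sigma)\log(1/\epsilon))$ gradients. Here $L$ is the smoothness of each $f_i$ and $\bar\sigma$ is a modified RSC parameter. The best later bound that we know in this setting is $O((n+\sqrt{nL/\bar\sigma})\log(1/\epsilon))$, due to Tang, Golbabaee, Bach and Davies \cite{TGBD}.

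Both results have two limitations. They apply only when $\epsilon$ exceeds a statistical tolerance, and \cite{TGBD} leaves arbitrary accuracy as future work. They also depend polynomially on the dimension. For the Lasso with dense covariates, $L=\max_i\|x_i\|_2^2\asymp p$, so the two bounds charge $p/n$ and $\sqrt{p/n}$ passes over the data for each halving of the error, however sparse the model is.

\subsubsection*{Contribution of the paper}
Under the RSC condition of \cite{QLX}, we prove that a variant of SVRG reaches {\em any} accuracy $\epsilon$ from an initial gap $\epsilon_0$ with
\[
O\Big((n+\sqrt{n\kappa})\Big\lceil\frac{\log(4\epsilon_0/\epsilon)}{\log(2/\gamma)}\Big\rceil+t\sqrt{\frac{n\ell}{\epsilon}}\Big)
\]
gradients, plus a doubly logarithmic number of passes (Theorem~\ref{thm:main}). Consider the $\ell_1$ norm, bounded covariates, RSC curvature $\sigma$ and a sparsity level $k$ of our choice. Then $\ell=O(\log p)$, the condition number is $\kappa=O(k\log p/\sigma)$, and $t$ is the $\ell_1$ mass of the minimizer outside its $k$ largest entries. The contraction parameter $\gamma\le1$ is of order $\sqrt{\kappa/n}$ in the usual models.

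We complement this bound in three ways.
\begin{itemize}
\item We show that $t=0$ for the Lasso with Gaussian noise, and for group sparse, low rank and generalized linear models with restricted smoothness (Corollaries~\ref{cor:lasso} and~\ref{cor:group}). Convergence to the exact minimizer is then linear from the first step.
\item We prove lower bounds for all randomized algorithms (Theorem~\ref{thm:lower}). For well-conditioned problems with $r$-sparse solutions and $n\gtrsim r\log^2p$, the optimal number of passes is $\Theta(\log(1/\epsilon)/\log(n/r))$. The term $t\sqrt{n\ell/\epsilon}$ is also tight. Hence the hypotheses of \cite{QLX} alone do {\em not} give a uniform linear rate to arbitrary accuracy, for any algorithm.
\item For regularizers with non-convexity parameter $\mu$, we obtain a dimension-free linear rate for all $\mu<\sigma$ (Theorem~\ref{thm:nc}). The analysis in \cite{QLX} needs $\mu<\sigma/2$.
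\end{itemize}
Like \cite{TGBD}, we modify the algorithm. We do not claim these rates for the unmodified SVRG iteration.

\subsubsection*{Related work}
Linear convergence of batch methods up to a tolerance goes back to \cite{ANW10} for convex problems and \cite{LW} for non-convex ones. The homotopy method of \cite{XZ13} solves the Lasso to any accuracy. These rates depend on upper restricted eigenvalues, which grow with the sparsity for correlated designs. Error bounds of Hoffman type give linear rates to the exact solution \cite{GY,KNS}, but RSC does not control their constants. Variance reduced hard thresholding \cite{LZALH} treats a cardinality constraint, again up to a statistical error.

Multistage mirror descent avoids the factor $p$ in sparse recovery from a data stream \cite{ANW12,JKT,IBJP,IJLL}. The closest of these works is that of Juditsky, Kulunchakov and Tsyntseus \cite{JKT}. From it we take the idea of sparsifying at each restart, which converts a Euclidean error into an error in the norm $\psi$. Their analysis assumes Euclidean quadratic growth and an exactly sparse minimizer. This is natural for a population risk, but neither property follows from RSC for \eqref{obj}. Their bound also keeps a noise term of order $1/T$ after $T$ gradients. Ding and Wang \cite{DW} obtain nearly dimension-free rates for deterministic mirror descent on sharp nonsmooth formulations. The new parts of our scheme are a restart that works for every decomposable norm, and a penalty on the value of $\psi$ that absorbs the RSC tolerance.

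Our inner loop is not new. It is a mirror version of the coupling in \cite{ZSC}, with the weights of \cite{SJM} and the variance bound of \cite{AZ}. Non-Euclidean methods of this kind appear in \cite{AZ,LLZ}. For strongly convex Euclidean problems, the gain of a factor $\log(n/\kappa)$ was found in \cite{HLOY}, together with a lower bound for oblivious algorithms. The chain in our second lower bound follows \cite{WS}.

\section{Problem Setup and Notations}\label{sec:setup}
Each $f_i:\R^p\to\R$ is convex and differentiable. The function $R:\R^p\to\R\cup\{+\infty\}$ is lower semicontinuous and finite at $0$. We fix any global minimizer $\hth$ of $G$, assumed to exist, and write
\[
D_f(\theta',\theta)=f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle .
\]
In the {\em convex case}, $R$ is convex. The problem of \cite{QLX} has $R=\lambda\psi$ on $\{\psi\le\rho\}$ and $R=+\infty$ elsewhere. In the {\em non-convex case}, $R+\frac\mu2\|\cdot\|_2^2$ is convex for some $\mu>0$. This covers SCAD, MCP and the corrected Lasso with their convex side constraints.

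\subsection{RSC}
Let $\psi$ be a norm, with dual norm $\psi^*$. As in \cite{NRWY,QLX}, we assume that for some $\sigma>0$ and $\tau_\sigma\ge0$,
\begin{equation}\label{rsc}
D_F(\theta',\theta)\ge\frac\sigma2\|\theta'-\theta\|_2^2-\tau_\sigma\psi^2(\theta'-\theta)\qquad\text{for all }\theta,\theta'\in\dom R .
\end{equation}

\subsection{Assumptions on $\psi(\theta)$}
Let $M\subseteq\bar M$ be subspaces for which $\psi$ is {\em decomposable}, meaning that $\psi(u+v)=\psi(u)+\psi(v)$ for $u\in M$ and $v\in\bar M^\perp$. A subspace in a subscript denotes orthogonal projection. Let $H(\bar M)$ be the smallest constant such that $\psi\le H(\bar M)\|\cdot\|_2$ on $\bar M$. We fix $h>0$ with $h\ge H(\bar M)$.

The algorithm uses $h$ but not the subspaces. We may therefore choose $(M,\bar M)$ to fit $\hth$ rather than the true parameter $\theta^*$. For the $\ell_1$ norm, the group Lasso norm and the nuclear norm, let the {\em size} of $\theta$ be its number of nonzero entries, its number of nonzero groups and its rank, respectively. A point of size at most $k$ lies in a subspace $M$ with $H^2(\bar M)\le k$ in the first two cases, and with $H^2(\bar M)\le2k$ in the third \cite{NRWY}.

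\subsection{Assumptions on smoothness}
Put $N(\Delta)=\max\{\psi(\Delta),h\|\Delta\|_2\}$. We choose a norm $\|\cdot\|$ and a differentiable function $\omega$ that is $1$-strongly convex for this norm, with $0\le\omega\le\frac12N^2$. We assume that
\[
D_{f_i}(\theta',\theta)\le\frac\ell2\|\theta'-\theta\|^2\qquad\text{for all }i\text{ and all }\theta,\theta'\in\R^p .
\]
Let $L$ and $L_\psi$ be the corresponding constants for the norms $\|\cdot\|_2$ and $\psi$. Two choices matter.

\subsubsection*{Euclidean geometry}
Take $\|\cdot\|=h\|\cdot\|_2$ and $\omega=\frac12\|\cdot\|^2$. Then $\ell=L/h^2$. This choice is always available in the setting of \cite{QLX}.

\subsubsection*{Geometry of the regularizer}
Let $\psi=\|\cdot\|_1$, $p\ge3$ and $q=1+1/\log p$. The function $\omega=\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$, and $\|\cdot\|_1^2\le8\|\cdot\|_q^2$. So we can take $\|\cdot\|=\psi/\sqrt{8\log p}$ and $\ell=8L_\psi\log p$. For the group and nuclear norms there is likewise a differentiable function, $1$-strongly convex for $\psi$, that lies between $0$ and $O(\log p)\psi^2$ \cite{NN}. After rescaling, it gives $\ell=O(L_\psi\log p)$.

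If $f_i(\theta)=\phi_i(\langle x_i,\theta\rangle)$ with $0\le\phi_i''\le1$, then we can take $L=\max_i\|x_i\|_2^2$ and $L_\psi=\max_i\psi^*(x_i)^2$. For the $\ell_1$ norm and covariates with entries $\pm1$, these are $p$ and $1$.

\section{Main Result}
We first describe the method, then state the theorems and apply them to concrete models. The proofs are in the Appendix.

Each stage begins by rounding the current point $\theta$. Define
\begin{equation}\label{round}
a(\theta)=\min_{c\in\R^p}\big\{\psi(c)+2h\|c-\theta\|_2\big\},
\end{equation}
and let $c(\theta)$ be a minimizer. For the $\ell_1$ norm, this is a square-root Lasso with identity design, and $c(\theta)$ is a soft thresholding of $\theta$. The point $c(\theta)$ becomes the center of the mirror map. The number $a(\theta)$ estimates $\psi(\hth)$, and the stage penalizes values of $\psi$ above it.

We count evaluations of component gradients $\nabla f_i$. The problem \eqref{round} and the mirror steps use no such evaluations, and we assume that they are solved exactly. For the Lasso, a mirror step separates over coordinates once two scalar multipliers are fixed.

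\begin{algorithm}[ht]
\caption{$\Inner(\tilde R,\tth,c,A_0,A)$: accelerated mirror SVRG}\label{alg:inner}
\begin{algorithmic}
\STATE $V(z,z')=D_\omega(z-c,z'-c)$, \ $z_0=c$, \ $j=0$
\WHILE{$A_j<A$}
\STATE $j\leftarrow j+1$, \ $A_j=A_{j-1}+\sqrt{nA_{j-1}/(5\ell)}$
\STATE $\nu=1-A_{j-1}/A_j$, \ $\beta=(A_j-A_{j-1})/n$, \ compute $\nabla F(\tth)$
\FOR{$k=1$ to $n$}
\STATE $y=(1-\nu)\tth+\nu z_{k-1}$, \ draw $i$ uniformly from $\{1,\dots,n\}$
\STATE $v=\nabla f_i(y)-\nabla f_i(\tth)+\nabla F(\tth)$
\STATE $z_k=\arg\min_z\{\langle v,z\rangle+\tilde R(z)+V(z,z_{k-1})/\beta\}$
\ENDFOR
\STATE $\tth\leftarrow(1-\nu)\tth+\frac\nu n\sum_{k=1}^nz_k$, \ $z_0\leftarrow z_n$
\ENDWHILE
\STATE {\bfseries Output:} $\tth$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Restarted mirror SVRG}\label{alg:outer}
\begin{algorithmic}
\STATE {\bfseries Input:} $h$, $\gamma$, $\tau$, number of stages $S$, final weight $A\ge1/\tau$
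\STATE $\theta^0=0$
\FOR{$s=0$ to $S-1$}
\STATE $\theta^{s+1}=\Inner\big(R+3\tau(\psi-a(\theta^s))_+^2,\ \theta^s,\ c(\theta^s),\ \gamma/(6\tau),\ 8/\tau\big)$
\ENDFOR
\STATE {\bfseries Output:} $\theta^{\rm out}=\Inner\big(R,\ \theta^S,\ c(\theta^S),\ 1/\tau,\ A\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Results for convex $G(\theta)$}
\begin{definition}[List of notations]\leavevmode
\begin{itemize}
\item Initial gap: $\epsilon_0=G(0)-G(\hth)$.
\item Distance to the model subspace: $t=\min_{u\in M}\psi(\hth-u)$.
\item Condition number: $\kappa=\ell h^2/\sigma$. It is $L/\sigma$ in the Euclidean geometry and $O(h^2L_\psi\log p/\sigma)$ in the geometry of the regularizer.
\item RSC ratio: $\gamma_0=64\tau_\sigma h^2/\sigma$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $R$ be convex, let the assumptions of Section~\ref{sec:setup} hold, and suppose $\gamma_0\le1$. Take any positive $\gamma\in[\gamma_0,1]$, set $\tau=\gamma\sigma/(64h^2)$ and $\alpha=5\gamma/6$, and run Algorithm~\ref{alg:outer}.
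\begin{enumerate}
\item[(i)] Each stage uses $O(n+\sqrt{n\kappa}/\gamma)$ gradients, and
\[
\max\Big\{\E G(\theta^s)-G(\hth),\ \tfrac{5\sigma}{16}\E\|\theta^s-\hth\|_2^2\Big\}\le\alpha^s\epsilon_0+720\,\tau t^2 .
\]
\item[(ii)] For every positive $\epsilon\ge1440\,\tau t^2$, we have $\min_{s\le S}G(\theta^s)-G(\hth)\le\epsilon$ with probability at least $1-(11/12)^S(1+\epsilon_0/\epsilon)$.
\item[(iii)] Let $\gamma=\min\{1,\max\{\gamma_0,\sqrt{\kappa/n}\}\}$. For any $0<\epsilon\le\epsilon_0$, take $S=\lceil\log(4\epsilon_0/\epsilon)/\log(1/\alpha)\rceil$ and $A=\max\{1/\tau,2624\,t^2/\epsilon\}$. Then $\E G(\theta^{\rm out})-G(\hth)\le\epsilon$, and the number of gradients is
\begin{equation}\label{total}
O\Big((n+\sqrt{n\kappa})\Big\lceil\frac{\log(4\epsilon_0/\epsilon)}{\log(2/\gamma)}\Big\rceil+t\sqrt{\frac{n\ell}\epsilon}+n\log\log\Big(4+\frac{\tau t^2}\epsilon\Big)\Big).
\end{equation}
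\end{enumerate}
All implied constants are absolute.
\end{theorem}

The following remarks relate the theorem to earlier work.
\begin{enumerate}
\item For $h=H(\bar M)$, the condition $\gamma_0<1$ is exactly the condition $\bar\sigma=\sigma-64\tau_\sigma H^2(\bar M)>0$ of \cite[Theorem 1]{QLX}. That theorem also assumes $n>c\rho^2\log p$, $\psi(\theta^*)\le\rho$ and $\lambda\ge2\psi^*(\nabla F(\theta^*))$. Theorem~\ref{thm:main} needs none of these.
\item Under the last two of those assumptions, \cite[Lemma 2]{QLX} states that $\psi(\hth-\theta^*)\le4\psi((\hth-\theta^*)_{\bar M})+4\psi(\theta^*_{M^\perp})$. Hence
\[
t\le\psi(\hth-\theta^*_M)\le4H(\bar M)\|\hth-\theta^*\|_2+5\psi(\theta^*_{M^\perp}).
\]
So $\tau_\sigma t^2$ is at most a constant times the tolerance of \cite{QLX} at their epoch length $\Theta(L/\bar\sigma)$. For $\tau_\sigma>0$, choose the Euclidean geometry and $h^2=\sigma/(64\tau_\sigma)$. Then $\gamma=1$ and $\tau=\tau_\sigma$, and part (i) reaches that tolerance with $O((n+\sqrt{nL/\sigma})\log(\epsilon_0/\epsilon))$ gradients. This special case already recovers the rates of \cite{QLX} and \cite{TGBD}.
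\item If $t=0$, the final call does nothing and the iterates converge linearly to $\hth$. By Markov's inequality, replacing $\epsilon$ by $\epsilon\delta$ then gives success probability $1-\delta$. In general, $t$ only determines when the final call may stop.
\end{enumerate}

\subsubsection{Sparse regression}
Let $f_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2$, $R=\lambda\|\cdot\|_1$ and $p\ge3$. The design $X$ is fixed, and its columns satisfy $\|X_j\|_2\le\sqrt n$. The response is $y=X\theta^*+\xi$, where $\theta^*$ has at most $r$ nonzero entries and $\xi\sim N(0,u^2I)$ with $u>0$.

\begin{corollary}[Lasso]\label{cor:lasso}
Let $\lambda\ge6u\sqrt{\log p/n}$, $\delta\in(0,1)$ and
\[
k=r+\frac{31\,n\lambda^2r}{\sigma u^2}+\log_2\frac1\delta .
\]
Suppose that \eqref{rsc} holds with $64\tau_\sigma k\le\sigma$. With probability at least $1-\delta-2p^{-7/2}$ over $\xi$, some minimizer has at most $k$ nonzero entries. Theorem~\ref{thm:main} then applies with
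\[
h^2=k,\qquad t=0,\qquad\kappa=\frac{8k\log p}{\sigma}\max_{i,j}X_{ij}^2 .
\]
\end{corollary}

No upper restricted eigenvalue is assumed. Bellec and Zhang \cite{BZ} first bounded the expected support size without such an assumption, using Stein's formula. Our proof replaces that formula by a change of variables, which gives an exponential tail.

For example, let $n\le p$ and let the rows of $X$ be independent $N(0,\Sigma)$ vectors, with $\Sigma_{jj}\le1/2$ and $\sigma_{\min}(\Sigma)$ bounded below by a constant. With high probability the columns are normalized, $\max X_{ij}^2=O(\log p)$, and \eqref{rsc} holds with $\sigma\asymp1$ and $\tau_\sigma=O(\log p/n)$ \cite{RWY}. Take $\lambda=6u\sqrt{\log p/n}$ and $\delta=1/p$. Then $k=O(r\log p)$ and $\kappa=O(r\log^3p)$. For $n\ge Cr\log^3p$, every accuracy $\epsilon\le\epsilon_0$ is reached in
\[
O\Big(1+\frac{\log(\epsilon_0/\epsilon)}{\log\big(n/(r\log^3p)\big)}\Big)\quad\text{passes.}
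\]
The bounds of \cite{QLX} and \cite{TGBD} are $O(\frac pn\log\frac{\epsilon_0}\epsilon)$ and $O(\sqrt{p/n}\,\log\frac{\epsilon_0}\epsilon)$ passes, and both stop at the tolerance.

\subsubsection{Group sparsity, low rank and generalized linear models}
Now let $\psi$ be the $\ell_1$, group Lasso or nuclear norm, and let the losses be general. Let $R=\lambda\psi$ on $\Omega=\{\psi(\theta)\le\rho,\ \|\theta\|_2\le\rho'\}$ and $R=+\infty$ elsewhere, where $\lambda>0$ and either radius may be infinite. The Euclidean constraint is the one used to verify RSC for logistic regression \cite{LW}.

\begin{corollary}\label{cor:group}
Let $\theta^*\in\Omega$ have size at most $r$, and let $\lambda\ge2\psi^*(\nabla F(\theta^*))$. Suppose there are $\Lambda>0$ and an integer $k\ge r$ with $k>144\Lambda r/\sigma$ and $128\tau_\sigma k\le\sigma$, such that
\[
D_F(\theta+\Delta,\theta)\le\frac\Lambda2\|\Delta\|_2^2\qquad\text{whenever $\theta\in\Omega$ and $\Delta$ has size at most $k$.}
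\]
Then Theorem~\ref{thm:main} applies with $h^2=2k$, $t=0$ and $\kappa=O(kL_\psi\log p/\sigma)$.
\end{corollary}

The proof bounds the size of $\hth$ by the classical argument of \cite{BRT,BC}. For logistic regression with bounded covariates, $\sigma\asymp1$ and $\Lambda=O(1)$, the corollary gives $\kappa=O(r\log p)$, while $L/\sigma$ can be of order $p$.

\subsection{Optimality and the transition to a sub-linear rate}
In this subsection an algorithm may choose $i$ and $\theta\in\dom R$ adaptively and at random, and it receives $f_i(\theta)$ and $\nabla f_i(\theta)$. We bound from below the query budget needed to find an $\epsilon$-optimal point with probability at least $1/2$ on every instance of a class. For the constraint $\psi\le\rho$, Algorithm~\ref{alg:outer} fits this model, since $\psi(c(\theta))\le\psi(\theta)$.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Let $r\le p$ be a power of two, let $n/r\ge128$ be an integer, and let $\epsilon\le(r/n)^6$. Consider $\ell_1$-regularized problems with $L_\psi\le5/4$, $\sigma=3/4$, $\tau_\sigma=0$, $\epsilon_0\le1$ and an $r$-sparse minimizer. They require $\Omega\big(n\log(1/\epsilon)/\log(n/r)\big)$ queries.
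\item[(b)] Let $t>0$ and $\epsilon\le t^2/(6400n)$. Consider problems with $R=\lambda\psi$ on $\{\psi\le\rho\}$, $\sigma=1$, $\tau_\sigma=1/100$, $H(\bar M)=1$ and $\epsilon_0=O(t^2)$. Assume that some feasible $\theta^*\in M$ satisfies $\lambda\ge2\psi^*(\nabla F(\theta^*))$, and that a minimizer lies at $\psi$-distance $t$ from $M$. In a suitable dimension, they require
\begin{itemize}
\item $\Omega(t\sqrt{n/\epsilon})$ queries, for some decomposable norm $\psi$ and $L=O(1)$;
\item $\Omega\big(n(t^2/(n\epsilon))^{1/3}\big)$ queries, for $\psi=\|\cdot\|_1$ and $L_\psi=O(1)$.
\end{itemize}
\end{enumerate}
\end{theorem}

On the class in (a), even if we allow $\tau_\sigma=O(\log p/n)$, Theorem~\ref{thm:main} gives $\gamma=O(\sqrt{r\log p/n})$. The upper and lower bounds therefore agree up to a constant factor when $n\ge Cr\log^2p$.

The first bound in (b) matches the middle term of \eqref{total}. The second shows that the $\ell_1$ penalty has a transition near $\epsilon=t^2/n$. Above $t^2\log p/n$, logarithmically many passes suffice for this class when $n\ge\log p$. Below $t^2/n$, polynomially many are necessary. In the instances for (b), $\rho=8t$ and $p$ depends only on $n$ and $t^2/\epsilon$. After rescaling, they also satisfy the condition $n>c\rho^2\log p$ of \cite{QLX}.

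\subsection{Results on non-convex $G(\theta)$}
Suppose $\mu<\sigma$, and put $\chi=\sigma/(\sigma-\mu)$ and $\tau=(\sigma-\mu)/(64h^2)$. As in the proximal point method, we make each stage convex by adding a quadratic. Starting from $\theta^0=0$, let
\begin{equation}\label{ncstage}
\theta^{s+1}=\Inner\Big(R+\frac\mu2\|\cdot-\theta^s\|_2^2+6\tau(\psi-a(\theta^s))_+^2,\ \theta^s,\ c(\theta^s),\ \frac\chi\tau,\ \frac{1600\chi^2}\tau\Big).
\end{equation}

\begin{theorem}\label{thm:nc}
Let $R+\frac\mu2\|\cdot\|_2^2$ be convex with $\mu<\sigma$, let the assumptions of Section~\ref{sec:setup} hold, and suppose $64\tau_\sigma h^2\le\sigma-\mu$. Each stage \eqref{ncstage} uses $O(n\log\log(4\chi)+\chi^{3/2}\sqrt{n\kappa})$ gradients, and
\[
\E G(\theta^s)-G(\hth)\le2\chi\Big(1-\frac1{8\chi}\Big)^s\epsilon_0+1872\,\chi\tau t^2 .
\]
\end{theorem}

Theorem 2 of \cite{QLX} requires $\mu<\sigma-\mu-64\tau_\sigma r$, so it applies only when $\chi<2$. In that range, take $\psi=\|\cdot\|_1$ and $h^2=(\sigma-\mu)/(64\tau_\sigma)\ge r$. Our residual term is then $O(\tau_\sigma t^2)$, where $t$ is the $\ell_1$ mass of $\hth$ outside its $\lfloor h^2\rfloor$ largest entries. Under their hypotheses, $t\le\|\hth-\theta^*\|_1\le4\sqrt r\|\hth-\theta^*\|_2$, so the residual is at most of the order of their tolerance. It is zero whenever $\hth$ has at most $h^2$ nonzero entries.

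\section{Conclusion and future work}
Under RSC, a variance reduced method can compute a structured minimizer to any accuracy, at a linear rate that depends on the dimension only through logarithms. If the minimizer is at distance $t$ from the model subspace, the additional cost is of order $t\sqrt{n\ell/\epsilon}$, and this cannot be improved in general. We have not shown that the doubly logarithmic term in \eqref{total}, or the powers of $\chi$ in Theorem~\ref{thm:nc}, are necessary. For the $\ell_1$ norm, the optimal complexity remains open when $\kappa>n$, and the sub-linear exponent is only known to lie between $1/3$ and $1/2$. Our constants are not optimized, and we have not tested the method numerically.

\appendix
\section{Proofs}
\subsection{Convex objective function}
The first lemma adapts the analysis of \cite{AZ,ZSC,SJM}. We include its proof because we need an arbitrary comparison point, and a center that differs from the first snapshot.

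\begin{lemma}\label{lem:inner}
Let $\tilde R$ be closed and convex, $P=F+\tilde R$, $\tth,u\in\dom\tilde R$ and $0<A_0\le A$. The output $\theta^+$ of Algorithm~\ref{alg:inner} satisfies
\[
\E P(\theta^+)-P(u)\le\frac{A_0}A\big(P(\tth)-P(u)\big)_++\frac{N^2(u-c)}{2A}.
\]
Each epoch uses $3n$ gradients. The number of epochs is at most $\lceil A\sqrt{5\ell/(nA_0)}\rceil$, and it is also $O(\log\log(4A/A_0)+\sqrt{A\ell/n})$.
\end{lemma}

\begin{proof}
Consider step $k$ of epoch $j$. Put $\Delta=z_k-z_{k-1}$, $\xi=v-\nabla F(y)$ and $\theta_k=y+\nu\Delta=(1-\nu)\tth+\nu z_k$. A convex $\ell$-smooth function satisfies $\|\nabla f_i(y)-\nabla f_i(\tth)\|_*^2\le2\ell D_{f_i}(\tth,y)$, where $\|\cdot\|_*$ is dual to $\|\cdot\|$. Centering increases a second moment by a factor of at most $4$. So, conditionally on the past,
\begin{equation}\label{var}
\E\xi=0,\qquad\E\|\xi\|_*^2\le8\ell D_F(\tth,y).
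\end{equation}
Smoothness, the optimality of $z_k$, and Young's inequality give, respectively,
\begin{align*}
F(\theta_k)&\le F(y)+\nu\langle v,z_k-u\rangle+\nu\langle v,u-z_{k-1}\rangle-\nu\langle\xi,\Delta\rangle+\tfrac{\ell\nu^2}2\|\Delta\|^2,\\
\langle v,z_k-u\rangle&\le\tilde R(u)-\tilde R(z_k)+\tfrac1\beta\big[V(u,z_{k-1})-V(u,z_k)-\tfrac12\|\Delta\|^2\big],\\
-\nu\langle\xi,\Delta\rangle&\le\tfrac{1-\nu}{8\ell}\|\xi\|_*^2+\tfrac{2\ell\nu^2}{1-\nu}\|\Delta\|^2 .
\end{align*}
The recursion for $A_j$ gives $1/\beta=5\ell\nu/(1-\nu)$ and $\nu/\beta=n/A_j$. Thus the total coefficient of $\|\Delta\|^2$ is nonpositive. Since $\nu(u-z_{k-1})-(1-\nu)(\tth-y)=\nu(u-y)$, convexity of $F$ yields
\[
F(y)+\nu\langle\nabla F(y),u-z_{k-1}\rangle+(1-\nu)D_F(\tth,y)\le(1-\nu)F(\tth)+\nu F(u).
\]
Take expectations, use \eqref{var}, and use $\tilde R(\theta_k)\le(1-\nu)\tilde R(\tth)+\nu\tilde R(z_k)$. We obtain
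\[
\E P(\theta_k)-P(u)\le\frac{A_{j-1}}{A_j}\big(P(\tth)-P(u)\big)+\frac n{A_j}\E\big[V(u,z_{k-1})-V(u,z_k)\big].
\]
The next snapshot is the average of the $\theta_k$. Hence the expectation of $A_j(P(\tth)-P(u))+V(u,z_0)$, evaluated after epoch $j$, is nonincreasing in $j$. As $\omega$ attains its minimum $0$ at the origin, $V(u,c)=\omega(u-c)\le\frac12N^2(u-c)$. The last $A_j$ is at least $A$, which proves the error bound.

Let $B=n/(5\ell)$. Every epoch increases $A_j$ by at least $\sqrt{BA_0}$, which gives the first count. For the second, let $B'=\min\{A,B\}$. Since $A_{j+1}\ge\sqrt{B'A_j}$, we have $A_j\ge B'/2$ after $\lceil\log_2\log_2(2A/A_0)\rceil$ epochs, and $A_j\ge B'$ after one more. Once $A_j\ge B$, we have $\sqrt{A_{j+1}}\ge\sqrt{A_j}+\sqrt B/3$. So at most $\lceil3\sqrt{A/B}\rceil$ further epochs occur.
\end{proof}

In the rest of this subsection and in the next one, we write
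\[
b=\psi(\hth)-2t,\qquad e(\theta)=\|\theta-\hth\|_2,\qquad x(\theta)=(\psi(\theta)-b)_+,\qquad d(\theta)=he(\theta)+t .
\]

\begin{lemma}\label{lem:cone}
For every $\theta\in\R^p$,
\[
\psi(\theta)-b\ge-he(\theta)\qquad\text{and}\qquad\psi(\theta-\hth)\le2he(\theta)+\psi(\theta)-b .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\theta-\hth$, and choose $u\in M$ with $\psi(\hth-u)=t$. By decomposability and $\psi(u)\ge\psi(\hth)-t$,
\[
\psi(\theta)\ge\psi(u+\Delta_{\bar M^\perp})-\psi(\Delta_{\bar M})-t\ge b+\psi(\Delta_{\bar M^\perp})-\psi(\Delta_{\bar M}).
\]
Both claims follow from $\psi(\Delta_{\bar M})\le h\|\Delta\|_2$ and $\psi(\Delta)\le\psi(\Delta_{\bar M})+\psi(\Delta_{\bar M^\perp})$.
\end{proof}

The next lemma shows that rounding turns a Euclidean error into an error in the norm $N$, with no factor depending on $p$.

\begin{lemma}\label{lem:round}
For every $\theta\in\R^p$, the quantities $a=a(\theta)$, $c=c(\theta)$ and $d=d(\theta)$ satisfy
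\[
N(c-\hth)\le4d\qquad\text{and}\qquad(\psi(\hth)-a)_++(a-b)_+\le2d .
\]
\end{lemma}

\begin{proof}
Let $e=e(\theta)$ and $w=\|c-\theta\|_2$, so that $e(c)\le e+w$. Apply the first part of Lemma~\ref{lem:cone} to $c$, and use $\hth$ as a competitor in \eqref{round}. This gives
\[
b-he+hw\le\psi(c)+2hw=a\le\psi(\hth)+2he=b+2d .
\]
Hence $hw\le he+2d$, and $he(c)\le2he+2d\le4d$. By the second part of Lemma~\ref{lem:cone},
\[
\psi(c-\hth)\le2h(e+w)+\psi(c)-b=2he+a-b\le4d .
\]
Finally, $a-b\le2d$ and $\psi(\hth)-a\le2t+he\le2d$. If both differences are positive, their sum is $2t\le2d$.
\end{proof}

The objective gap alone does not control $e(\theta)$. Adding the excess of $\psi$ repairs this. For $\tau\ge\tau_\sigma$, define
\[
W(\theta)=G(\theta)-G(\hth)+\tfrac32\tau x(\theta)^2 .
\]
Since $x(0)\le2t$, we have $W(0)\le\epsilon_0+6\tau t^2$.

\begin{lemma}\label{lem:growth}
Let $R+\frac\mu2\|\cdot\|_2^2$ be convex, where $\mu\ge0$. For $\theta\in\dom R$,
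\begin{equation}\label{Nbound}
N^2(\theta-\hth)\le12h^2e(\theta)^2+\tfrac32x(\theta)^2
\end{equation}
and
\[
W(\theta)\ge\Big(\frac{\sigma-\mu}2-12\tau h^2\Big)e(\theta)^2 .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cone} gives $N(\theta-\hth)\le2he(\theta)+x(\theta)$, and \eqref{Nbound} follows by Young's inequality. By optimality, $-\nabla F(\hth)$ is a subgradient at $\hth$ of the convex function $R+\frac\mu2\|\cdot-\hth\|_2^2$. Hence $G(\theta)-G(\hth)\ge D_F(\theta,\hth)-\frac\mu2e(\theta)^2$. Now apply \eqref{rsc} and \eqref{Nbound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\tau\ge\tau_\sigma$ and $\tau h^2=\gamma\sigma/64\le\sigma/64$. Lemma~\ref{lem:growth} with $\mu=0$ gives
\begin{equation}\label{eW}
W(\theta)\ge\tfrac{5\sigma}{16}e(\theta)^2,\qquad\text{and so}\qquad\tau h^2e(\theta)^2\le\tfrac\gamma{20}W(\theta).
\end{equation}

(i) Condition on $\theta^s$, and let $a,c,d,e,x,W$ denote the values at $\theta^s$. The stage works on $P=G+3\tau(\psi-a)_+^2$. Put $m=(\psi(\hth)-a)_+$. Every $\theta'$ satisfies $x(\theta')\le(\psi(\theta')-a)_++(a-b)_+$. So, by Lemma~\ref{lem:round},
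\[
W(\theta')\le P(\theta')-P(\hth)+3\tau\big[m^2+(a-b)_+^2\big]\le P(\theta')-P(\hth)+12\tau d^2 .
\]
In the other direction, $(\psi(\theta^s)-a)_+\le x+m$. Therefore
\[
P(\theta^s)-P(\hth)\le G(\theta^s)-G(\hth)+6\tau x^2+3\tau m^2\le4W+12\tau d^2 .
\]
Apply Lemma~\ref{lem:inner} with $u=\hth$ and the weights $\gamma/(6\tau)$ and $8/\tau$. Since $N(c-\hth)\le4d$,
\[
\E W(\theta^{s+1})\le\frac\gamma{48}(4W+12\tau d^2)+\tau d^2+12\tau d^2\le\frac\gamma{12}W+\frac{53}4\tau d^2 .
\]
From $d^2\le\frac98h^2e^2+9t^2$ we get $\frac{53}4\tau d^2\le15\tau h^2e^2+120\tau t^2$. With \eqref{eW}, this yields
\begin{equation}\label{drift}
\E\big[W(\theta^{s+1})\mid\theta^0,\dots,\theta^s\big]\le\alpha W(\theta^s)+120\tau t^2 .
\end{equation}
As $\alpha\le5/6$, induction gives $\E W(\theta^s)\le\alpha^s\epsilon_0+720\tau t^2$. Together with \eqref{eW}, this proves both error bounds. By the first count in Lemma~\ref{lem:inner}, a stage has at most $\lceil64\sqrt{30\kappa/n}/\gamma\rceil$ epochs.

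(ii) Let $I_s$ be the indicator that $W(\theta^0),\dots,W(\theta^s)$ all exceed $\epsilon$. When $I_s=1$, we have $120\tau t^2\le W(\theta^s)/12$. So \eqref{drift} gives $\E[W(\theta^{s+1})I_{s+1}]\le\frac{11}{12}\E[W(\theta^s)I_s]$. It follows that
\[
\epsilon\,\mathbb P(I_S=1)\le(11/12)^SW(0)\le(11/12)^S(\epsilon_0+\epsilon).
\]

(iii) By \eqref{eW}, $8\tau d(\theta^S)^2\le\frac45W(\theta^S)+16\tau t^2$. Lemmas~\ref{lem:inner} and~\ref{lem:round}, with $P=G$ and $u=\hth$, give
\[
\E G(\theta^{\rm out})-G(\hth)\le\frac{\frac95\E W(\theta^S)+16\tau t^2}{\tau A}\le2\alpha^S\epsilon_0+\frac{1312\,t^2}A\le\epsilon .
\]
For the stated $\gamma$, a stage costs $O(n+\sqrt{n\kappa})$ gradients, and $\log(1/\alpha)\asymp\log(2/\gamma)$. The final call is empty if $A=1/\tau$. Otherwise, the second count in Lemma~\ref{lem:inner} gives the last two terms of \eqref{total}.
\end{proof}

\subsection{Non-convex objective function}
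\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Here $\tau\ge\tau_\sigma$, $\sigma/2=32\chi\tau h^2$ and $\mu/2=32(\chi-1)\tau h^2$. Define
\[
\Phi(\theta)=W(\theta)+\big(\tfrac\mu2+18\tau h^2\big)e(\theta)^2 .
\]
Lemma~\ref{lem:growth} shows that on $\dom R$,
\begin{equation}\label{Phi}
W(\theta)\ge20\tau h^2e(\theta)^2,\qquad\tau N^2(\theta-\hth)\le\Phi(\theta)\le2\chi W(\theta).
\end{equation}
Condition on $\theta^s$ and abbreviate as before. The stage objective is
\[
P=G+\tfrac\mu2\|\cdot-\theta^s\|_2^2+6\tau(\psi-a)_+^2 .
\]
It is coercive, and $P-F$ is closed and convex. Let $\bar\theta$ minimize $P$.

Take $\theta'\in\dom R$, $\zeta=1/(16\chi)$ and $u=(1-\zeta)\theta'+\zeta\hth$. Put $Q=\frac\sigma2e(\theta')^2-\tau\psi^2(\theta'-\hth)$. Applying \eqref{rsc} to $D_F(\theta',u)$ and $D_F(\hth,u)$ gives
\[
P(\bar\theta)\le P(u)\le(1-\zeta)P(\theta')+\zeta P(\hth)-\zeta(1-\zeta)Q .
\]
Rearranging,
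\[
P(\theta')-P(\hth)+(1-\zeta)Q\le16\chi\big(P(\theta')-P(\bar\theta)\big).
\]
We bound the left side from below. Since $(1-\zeta)\sigma/2=\mu/2+30\tau h^2$, inequality \eqref{Nbound} gives
\[
(1-\zeta)Q\ge\big(\tfrac\mu2+18\tau h^2\big)e(\theta')^2-\tfrac32\tau x(\theta')^2 .
\]
Since $x(\theta')^2\le2(\psi(\theta')-a)_+^2+2(a-b)_+^2$, Lemma~\ref{lem:round} gives
\[
P(\theta')-P(\hth)\ge G(\theta')-G(\hth)+3\tau x(\theta')^2-24\tau d^2-\tfrac\mu2e^2 .
\]
The last three displays imply
\begin{equation}\label{nckey}
\Phi(\theta')\le\tfrac\mu2e^2+24\tau d^2+16\chi\big(P(\theta')-P(\bar\theta)\big).
\end{equation}

First take $\theta'=\bar\theta$ in \eqref{nckey}. By \eqref{Phi} and $he\le d$, we get $N^2(\bar\theta-\hth)\le32\chi d^2$. Lemma~\ref{lem:round} then gives $N(\bar\theta-c)\le10\sqrt\chi\,d$. Moreover $P(\bar\theta)\ge G(\hth)$, so
\[
P(\theta^s)-P(\bar\theta)\le G(\theta^s)-G(\hth)+6\tau(x+2d)^2\le8W+48\tau d^2 .
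\]
Lemma~\ref{lem:inner} with comparison point $\bar\theta$ now yields
\[
16\chi\big(\E P(\theta^{s+1})-P(\bar\theta)\big)\le\frac{8W+48\tau d^2}{100}+\frac{\tau d^2}2\le\frac W4+\tau d^2 .
\]

Next take $\theta'=\theta^{s+1}$ in \eqref{nckey}. Use $25d^2\le28h^2e^2+234t^2$ and $10\tau h^2e^2\le W/2$ to obtain
\[
\E\Phi(\theta^{s+1})\le\Phi(\theta^s)-\frac W4+234\tau t^2\le\Big(1-\frac1{8\chi}\Big)\Phi(\theta^s)+234\tau t^2 .
\]
Since $\Phi(0)\le2\chi(\epsilon_0+6\tau t^2)$, induction gives the error bound. The cost follows from the second count in Lemma~\ref{lem:inner} and $\ell/\tau=64\chi\kappa$.
\end{proof}

\subsection{Proof of corollaries}
We use a standard estimate \cite{NRWY}, proved here to fix the constants.

\begin{lemma}\label{lem:stat}
Let $R=\lambda\psi$ on its domain, with $\lambda>0$ and $\lambda\ge2\psi^*(\nabla F(\theta^*))$. Suppose that $\theta^*$ is feasible and lies in $M_*$, where $\psi$ is decomposable for $(M_*,\bar M_*)$. If $H_*=H(\bar M_*)$ satisfies $64\tau_\sigma H_*^2\le\sigma$, then
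\[
D_F(\hth,\theta^*)\le9\lambda^2H_*^2/\sigma,\qquad\psi(\hth-\theta^*)\le24\lambda H_*^2/\sigma .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\hth-\theta^*$. From $G(\hth)\le G(\theta^*)$ and decomposability,
\[
0\le D_F(\hth,\theta^*)\le\tfrac{3\lambda}2\psi(\Delta_{\bar M_*})-\tfrac\lambda2\psi(\Delta_{\bar M_*^\perp}).
\]
So $\psi(\Delta)\le4H_*\|\Delta\|_2$. Then \eqref{rsc} gives $\frac\sigma4\|\Delta\|_2^2\le D_F(\hth,\theta^*)\le\frac32\lambda H_*\|\Delta\|_2$. Hence $\|\Delta\|_2\le6\lambda H_*/\sigma$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasso}]
By the optimality conditions, the residual $y-X\hth$ is the Euclidean projection $\Pi(y)$ of $y$ onto the polyhedron $\{v:\|X^Tv\|_\infty\le n\lambda\}$; see \cite{TT}. Put
\[
m(\xi)=X(\hth-\theta^*)=\xi-\Pi(X\theta^*+\xi),\qquad E=\{j:|X_j^T\Pi(y)|=n\lambda\},\qquad K=\operatorname{rank}X_E .
\]
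Every minimizer is supported in $E$. A minimizer of smallest support uses linearly independent columns. Otherwise we could move along a kernel vector, keeping the objective constant, until an entry vanished. It therefore suffices to bound $K$.

Partition the values of $\xi$ according to the face whose relative interior contains $\Pi(y)$. On each of these finitely many pieces, $E$ is constant and $\Pi$ agrees with the projection onto the affine hull of the face. So $m$ is affine there, and its linear part is the orthogonal projector onto the column span of $X_E$. Thus the map $\xi\mapsto\xi+m(\xi)$ is piecewise affine with Jacobian determinant $2^K$. It is injective, because $\Pi$ is nonexpansive and hence $m$ is monotone. If $\varphi$ is the density of $\xi$, a change of variables gives
\begin{equation}\label{cov}
\E\Big[2^K\exp\Big(-\frac{\langle\xi,m\rangle+\frac12\|m\|_2^2}{u^2}\Big)\Big]=\int2^{K}\varphi(\xi+m(\xi))\,d\xi\le1 .
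\end{equation}

By the Gaussian tail bound, the event $\mathcal A=\{\|X^T\xi\|_\infty\le n\lambda/2\}$ has probability at least $1-2p^{-7/2}$. On $\mathcal A$, Lemma~\ref{lem:stat} with $H_*^2\le r$ gives
\[
\langle\xi,m\rangle+\tfrac12\|m\|_2^2\le\tfrac{n\lambda}2\|\hth-\theta^*\|_1+nD_F(\hth,\theta^*)\le21n\lambda^2r/\sigma .
\]
By \eqref{cov} and $31\log2>21$,
\[
\mathbb P(\mathcal A\cap\{K>k\})\le2^{-k}\exp\big(21n\lambda^2r/(\sigma u^2)\big)\le\delta .
\]
When $K\le k$, let $\hth$ be a sparsest minimizer, and let $M=\bar M$ be the coordinate subspace of its support. Then $H^2(\bar M)\le k$ and $t=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Suppose that $\hth$ has size at least $k$. Write it as a positive combination of orthonormal atoms: signed coordinate vectors, normalized groups, or singular vector pairs. Let $U$ be the sum of $k$ of these atoms. Then $U$ has size $k$, and $\psi(U)=\|U\|_2^2=k$.

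For small $\eta>0$, the point $\hth-\eta U$ is feasible and $\psi(\hth-\eta U)=\psi(\hth)-\eta k$. Optimality gives $\langle\nabla F(\hth),U\rangle\le-\lambda k$, and so $\langle\nabla F(\hth)-\nabla F(\theta^*),U\rangle\le-\lambda k/2$. Hence, for every $\eta>0$,
\[
0\le D_F(\hth+\eta U,\theta^*)\le D_F(\hth,\theta^*)-\frac{\eta\lambda k}2+\frac{\Lambda\eta^2k}2 .
\]
Take $\eta=\lambda/(2\Lambda)$ and apply Lemma~\ref{lem:stat} with $H_*^2\le2r$. This gives $\lambda^2k/(8\Lambda)\le18\lambda^2r/\sigma$, contradicting $k>144\Lambda r/\sigma$. So $\hth$ has size less than $k$, and it lies in a subspace $M$ with $H^2(\bar M)\le2k$.
\end{proof}

\subsection{Proof of the lower bounds}
We draw the instance at random and show that, with too few queries, the average success probability is below $1/2$. Both constructions use the following count.

\begin{lemma}\label{lem:tests}
Independent random secrets are examined by at most $T$ adaptively chosen tests. Each test asks whether one undisclosed secret lies in a set of prior probability at most $\eta$. A positive answer discloses that secret. Then the expected number of disclosed secrets is at most $4\eta T$.
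\end{lemma}

\begin{proof}
Given the history, an undisclosed secret has its prior law conditioned on its negative tests. If there have been at most $1/(2\eta)$ of these, the next test is positive with probability at most $2\eta$. Such tests disclose at most $2\eta T$ secrets in expectation. At most $2\eta T$ secrets are tested more than $1/(2\eta)$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $m=n/r$ and $\delta_l=(32m^2)^{-l}$. Let $K$ be the largest integer with $\delta_K^2\ge11\epsilon$. The assumptions give $K\ge1$ and $K=\Omega(\log(1/\epsilon)/\log m)$.

{\em The instance.} Take the even piecewise linear function with values $1,1,-1,0$ at $0,\frac14,\frac12,1$, vanishing outside $[-1,1]$. It is $8$-Lipschitz and has integral zero. So it has a primitive $B$ that vanishes outside $[-1,1]$.

For $1\le j\le r$ and $0\le l<K$, draw independent secrets $(I_{jl},U_{jl})$ uniformly from $\{1,\dots,m\}\times[-1,1]$. Set $c_{j0}=0$ and $c_{j,l+1}=c_{jl}+U_{jl}\delta_l/(32m)$. For $1\le i\le m$, let
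\[
\phi_{ji}(x)=\frac{x^2}2-\frac1{32}\sum_{l:\,I_{jl}=i}U_{jl}\,\delta_l^2\,B\Big(\frac{x-c_{jl}}{\delta_l}\Big).
\]
The interval $c_{j,l+1}\pm\delta_{l+1}$ is contained in $c_{jl}\pm\delta_l/4$, where the $l$-th term is affine. So at almost every point at most one term has nonzero second derivative, and $\phi_{ji}''\in[\frac34,\frac54]$. The derivative of $\frac1m\sum_i\phi_{ji}$ at $c_{jK}$ is $c_{jK}-\sum_lU_{jl}\delta_l/(32m)=0$.

Let $a_1,\dots,a_r\in\{\pm1\}^r$ be the rows of a Hadamard matrix. Write $\theta=(\theta',\theta'')\in\R^r\times\R^{p-r}$, and define
\[
f_{ji}(\theta)=\phi_{ji}(\langle a_j,\theta'\rangle)+\tfrac12\|\theta''\|_2^2,\qquad R=\lambda\|\cdot\|_1,\qquad\lambda=\epsilon/\sqrt r .
\]
Then $L_\psi\le5/4$, and $F$ is $\frac34$-strongly convex because $\frac1r\sum_ja_ja_j^T=I$. The minimizer $\hth$ is supported on the first $r$ coordinates. The minimizer of $F$ is $\theta^*=(\frac1r\sum_jc_{jK}a_j,0)$, and $\|\theta^*\|_2\le1$. Hence $\epsilon_0\le1$ and $G(\hth)\le F(\theta^*)+\epsilon$. An $\epsilon$-optimal $\theta$ therefore satisfies
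\[
\frac3{8r}\sum_j(\langle a_j,\theta'\rangle-c_{jK})^2\le2\epsilon .
\]
It follows that $|\langle a_j,\theta'\rangle-c_{jK}|\le\delta_K$ for at least $r/2$ indices $j$.

{\em Counting queries.} We answer a query to $f_{ji}$ at $\theta$ as follows. Let $x=\langle a_j,\theta'\rangle$, and let $l$ be the first undisclosed level for $j$, so that $c_{jl}$ is known. Test whether
\[
I_{jl}=i\qquad\text{or}\qquad|x-c_{j,l+1}|\le\delta_{l+1}.
\]
This event has prior probability at most $2/m$. Repeat with the next level until a test is negative or no level remains. After a negative test at level $l$, all terms of $\phi_{ji}$ of level at least $l$ vanish near $x$. So the disclosed secrets determine the answer.

Treat the output as one more query for each $j$. An algorithm with $T$ queries causes at most $T+r+rK\le T+2rK$ tests. If it succeeds, the nesting of the intervals shows that at least $rK/2$ secrets are disclosed. By Lemma~\ref{lem:tests} and Markov's inequality, the success probability is at most
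\[
\frac{8(T+2rK)/m}{rK/2}\le\frac{16T}{nK}+\frac14 .
\]
Thus $T\ge nK/64$ is necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
{\em A hidden chain.} Fix integers $K,D\ge1$ and a radius $\rho$ that does not depend on $D$. Draw $I_1,\dots,I_K$ uniformly from $\{1,\dots,n\}$ and $J_1,\dots,J_K$ uniformly from $\{1,\dots,D\}$, all independently. For $w\in\R^{K\times D}$, put $u_0=1$, $u_l=w_{l,J_l}$ and
\[
\phi_i(w)=\frac12\sum_{l:\,I_l=i}\Big(u_{l-1}-u_l-\frac1{2K}\Big)_+^2,\qquad\bar\phi=\frac1n\sum_i\phi_i .
\]
We call the $l$-th summand link $l$. Each $\phi_i$ is convex and $4$-smooth for $\|\cdot\|_2$, and $\|\nabla\bar\phi(0)\|_2\le1$. The function $\bar\phi$ vanishes at the matrix $w^*$ with ones in the positions $(l,J_l)$ and zeros elsewhere. If $|u_K|\le1/(4K)$, the $K$ brackets sum to at least $1/4$, and so $\bar\phi(w)\ge1/(32nK)$.

Consider an algorithm with $T\le nK/16$ queries, whose queries and output satisfy $\|w\|_2\le\rho$. Run it against a truncated oracle, which keeps a counter $l$ of opened links, initially $0$. On a query with index $i$, this oracle opens link $l+1$ if $l<K$ and $i=I_{l+1}$. It then answers using only the opened links. By Lemma~\ref{lem:tests} with $\eta=1/n$ and Markov's inequality, all $K$ links are opened with probability at most $1/4$.

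For each $l$, consider the queries up to and including the one that opens link $l$. If it is never opened, consider all queries and the output. These points are independent of $J_l$, and each has at most $16K^2\rho^2$ entries exceeding $1/(4K)$ in absolute value. So, with probability at least $1-16K^3\rho^2(T+1)/D$, they satisfy $|u_l|\le1/(4K)$ simultaneously for all $l$.

On this event the truncated answers are the true ones. Indeed, if the counter is $l$ before a query, the links beyond $l+1$ have zero value and zero gradient. Link $l+1$ is either opened or absent from $\phi_i$. For large $D$, the true run therefore outputs a point with $\bar\phi\ge1/(32nK)$ with probability greater than $1/2$.

{\em Embedding.} Write $\theta=(x,z)$ with $x\in\R$. Let $\psi(\theta)=|x|+\psi_1(z)$ and $M=\bar M=\{z=0\}$, so that $H(\bar M)=1$. We choose the norm $\psi_1$, linear maps $y(z)$ and $w(z)$, a nonnegative quadratic form $Q$, a point $z^*$ and a number $t_0$ in one of two ways.
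\begin{itemize}
\item For the first bound, $z=(z_0,w)$, $\psi_1(z)=10\max\{|z_0|,\|w\|_2\}$, $y=10z_0$ and $Q=0$. Take $z^*=(\sqrt K,w^*)$ and $t_0=10\sqrt K$.
\item For the second, $z\in\R^{K\times D\times50}$ and $\psi_1=\|\cdot\|_1$. The map $w(z)$ sums over the last index, $y(z)$ sums all entries, and $Q(z)=\frac12\|z\|_2^2-\frac1{100}\|w(z)\|_2^2$. Let $z^*$ spread each entry of $w^*$ evenly over the last index, and take $t_0=K$.
\end{itemize}
In both cases
\[
\max\{|y(z)|,\|w(z)\|_2\}\le\psi_1(z),\qquad Q(z)\ge\tfrac12\|z\|_2^2-\tfrac1{100}\psi_1^2(z),
\]
and $w(z^*)=w^*$, $Q(z^*)=0$, $y(z^*)=\psi_1(z^*)=t_0$. Set $\lambda=\rho=8t_0$, $\theta^*=(\lambda,0)$ and
\[
f_i(\theta)=\tfrac12(x-\lambda)^2+\tfrac12\big(x-\lambda+4y(z)\big)^2+Q(z)+\phi_i(w(z)).
\]
Then \eqref{rsc} holds with $\sigma=1$ and $\tau_\sigma=1/100$. The point $\theta^*\in M$ is feasible, $\psi^*(\nabla F(\theta^*))\le1\le\lambda/2$, and $\epsilon_0\le G(0)=O(t_0^2)$. We have $L\le1606$ in the first case and $L_\psi\le22$ in the second.

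The quadratic $g(x,y)=\frac12(x-\lambda)^2+\frac12(x-\lambda+4y)^2+\lambda(x+y)$ is minimized at $(2t_0,t_0)$. Also
\[
G(\theta)\ge g(x,y(z))+\bar\phi(w(z)),
\]
with equality at the feasible point $\hth=(2t_0,z^*)$. So $\hth$ is a minimizer, its distance from $M$ is $t_0$, and $G(\theta)-G(\hth)\ge\bar\phi(w(z))$. A feasible query to $f_i$ can be simulated by one query to $\phi_i$ with $\|w\|_2\le\rho$. Hence accuracy $1/(64nK)$ requires more than $nK/16$ queries.

{\em Scaling.} With $s=t/t_0$, replace $f_i$ by $s^2f_i(\cdot/s)$ and multiply $\lambda$, $\rho$ and $\theta^*$ by $s$. This preserves $\sigma$, $\tau_\sigma$ and the smoothness constants, and it multiplies gaps by $s^2$. The lower bound thus applies whenever $\epsilon\le t^2/(64nKt_0^2)$. Choosing $K=\lfloor(t^2/(6400n\epsilon))^{1/2}\rfloor$ in the first case and $K=\lfloor(t^2/(64n\epsilon))^{1/3}\rfloor$ in the second proves both claims.
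\end{proof}

\end{document}
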